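# The probabilistic knapsack polytope: a sharp factor of two at every fixed risk level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic knapsack set consists of the 0–1 vectors that satisfy a knapsack inequality with random coefficients with probability at least $1-\epsilon$. We study its convex hull for arbitrary independent nonnegative coefficients, relaxing neither the capacity nor the risk level $\epsilon$.

For fixed $\epsilon\in(0,1)$ and $\delta>0$ we give a network flow formulation of polynomial size that approximates the convex hull from inside within a factor $2+\delta$. For distributions given as finite lists it can be built in polynomial time, which yields a $(2+\delta)$-approximation algorithm. The constant two is best possible at every fixed risk level: a factor $2-\delta$ is $\mathcal{NP}$-hard to achieve and, for some distributions, requires linear formulations of size exponential in the number of items. The exponent of the running time grows almost linearly in $\ln(1/\epsilon)$, which is nearly optimal under the Exponential Time Hypothesis. For log-concave coefficients, polynomial-size formulations achieve the factor $1+\delta$.

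*Keywords:* Probabilistic knapsacks, Chance constraints, Extended formulations, Approximation algorithms

## 1. Introduction

We consider the polytope defined by the 0–1 solutions of a knapsack constraint with random coefficients. Let $N=\{1,\dots,n\}$ with $n\ge2$, let $b\ge0$, and let $\tilde a_i$, $i\in N$, be random variables. Throughout we assume:

($\mathcal A$.1) the $\tilde a_i$ are independent;

($\mathcal A$.2) the $\tilde a_i$ are nonnegative.

For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$, and we identify $S\subseteq N$ with its characteristic vector $\chi_S$. The *overflow probability* of $S$ is $\phi(S):=\mathbf{Prob}(\tilde a(S)>b)$. For a *risk level* $0<\epsilon<1$, the *probabilistic knapsack set* and its polytope are

$$X(\epsilon):=\{S\subseteq N:\phi(S)\le\epsilon\},\qquad P(\epsilon):=\operatorname{conv}(X(\epsilon)).$$

By ($\mathcal A$.2), $X(\epsilon)$ is an independence system, that is, it is closed under taking subsets. An instance is *explicit* if all data are rational and each distribution is given as a finite list of values and probabilities. Its encoding length is denoted by $s$.

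A *network formulation* of $Y\subseteq\{0,1\}^N$ is an acyclic network in which some arcs are labeled with items. No path repeats a label, and the label sets of the source–sink paths are exactly the members of $Y$. Its size is the number of arcs. The polytope $\operatorname{conv}(Y)$ is a linear image of the unit flow polytope of the network, and linear optimization over $Y$ is a longest path problem.

*Motivation.* Atamtürk and Narayanan [1] introduced the submodular knapsack polytope in order to obtain strong linear relaxations of probabilistic knapsack constraints. Their conic quadratic model is exact for normal coefficients. For other distributions it is conservative, and it can be arbitrarily so. For instance, let each $\tilde a_i$ take a very large value with probability $\epsilon/n$ and be zero otherwise. Then every set is feasible, whereas the mean–variance model admits only the empty set.

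This raises the question of how well a small linear program can describe $P(\epsilon)$ itself, with no assumption on the shape of the distributions. One difficulty is that computing $\phi(S)$ is $\#\mathcal P$-hard [2]. Another is that an arbitrarily small change of $b$ can change $X(\epsilon)$ completely, so the values of the coefficients cannot simply be rounded.

*Results.* At every fixed risk level the answer is a factor of two.

**Theorem 1.** *Let $0<\epsilon<1$ and $0<\delta\le1$, and put $L=\ln\frac{4}{\delta\epsilon(1-\epsilon)}$ and $D=\delta^{-4}L\ln L$. For any independent nonnegative coefficients there is an independence system $Y\subseteq X(\epsilon)$ with a network formulation of size $n^{O(D)}$ such that*

$$\operatorname{conv}(Y)\subseteq P(\epsilon)\subseteq(2+\delta)\operatorname{conv}(Y).\tag{1}$$

*Moreover, for every $p\in\mathbb R^N_+$ and every nonempty $S\in X(\epsilon)$,*

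$$\max_{T\in Y}p(T)\ge(1-\delta)p(S)-\max_{i\in S}p_i.\tag{2}$$

*For an explicit instance the network can be built deterministically in time $n^{O(D)}s^{O(1)}$.*

The constants hidden in the exponents are absolute. In particular, the size bound does not depend on the distributions.

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$.*

1. *There is $c>0$ such that, for all large $n$, some instance with $n$ finitely supported coefficients has the following property: every linear extended formulation of a polyhedron $R$ with $P(\epsilon)\subseteq R\subseteq(2-\delta)P(\epsilon)$ has at least $2^{cn}$ inequalities.*
2. *For rational $\epsilon$, it is $\mathcal{NP}$-hard to approximate $\max\{p(S):S\in X(\epsilon)\}$ within a factor $2-\delta$ on explicit instances.*

Part 1, like the size bound in Theorem 1, is in terms of the number of items. Its instances have large supports.

For fixed $\delta$ and small $\epsilon$, the exponent in Theorem 1 is $O(\ln(1/\epsilon)\ln\ln(1/\epsilon))$. For the running time this cannot be improved by much.

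**Theorem 3.** *Assume the Exponential Time Hypothesis (ETH). For every $\rho\ge1$ there is $C$ such that no algorithm approximates $\max\{|S|:S\in X(\epsilon)\}$ within a factor $\rho$ in time $s^{O(L_0/\ln^CL_0)}$, where $\epsilon$ is part of the input and $L_0=\ln(16/\epsilon)$. This holds for explicit instances in which each coefficient takes at most five values.*

Finally, the factor two disappears for a broad class that includes the uniform and exponential distributions.

**Theorem 4.** *Fix $0<\epsilon<1$ and $0<\delta\le1$. Suppose that each of the independent nonnegative coefficients is constant or has a log-concave density. Then some $Y\subseteq X(\epsilon)$ with a network formulation of size polynomial in $n$ satisfies $P(\epsilon)\subseteq(1+\delta)\operatorname{conv}(Y)$.*

*Relevant literature.* For deterministic coefficients, Bienstock [3] gives polynomial-size formulations with factor $1+\delta$. Polyhedral methods for chance-constrained packing over a finite list of scenarios are developed in [4]. Independent coefficients, however, generate exponentially many scenarios.

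Algorithms that relax neither $b$ nor $\epsilon$ are known for special distributions. Kleinberg, Rabani and Tardos [2] obtain a factor $O(\log(1/\epsilon))$ for coefficients with a single nonzero value, in time polynomial for all $\epsilon$. There are approximation schemes for Poisson [5] and normal [6] coefficients. For general distributions, the schemes of Bhalgat, Goel and Khanna [7] and Li and Yuan [8] enlarge both $b$ and $\epsilon$.

The closest work is that of De [9], who keeps $b$ exact and enlarges $\epsilon$. He treats Bernoulli coefficients, coefficients on a common support of bounded size, and coefficients of bounded kurtosis. He also remarks that he knows no hardness result beyond that of the deterministic problem.

We borrow several ideas from these papers. The reduction of a stochastic knapsack to multidimensional deterministic ones goes back to [5]. Signatures and Poisson approximation are used in [8], and the enumeration of a few dominant items in [9]. Here the Poisson process serves to couple two sets of items, so that one total is smaller than the other with high probability.

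*Outline.* In Section 2 we associate a linear multidimensional knapsack set with each set of items and prove that its members overflow hardly more often than that set. In Section 3 we assemble these sets into a network and prove Theorems 1 and 4. Section 4 contains the proofs of Theorems 2 and 3.

## 2. Polyhedral analysis

In Sections 2.1 and 2.2 we make one more assumption, which is removed in Section 3:

($\mathcal A$.3) each $\tilde a_i$ has finite support.

We use the following form of Bernstein's inequality [10]. If $Z$ is a sum of independent variables with values in $[0,1]$, $\mathbf EZ\le\mu$, and $0<\gamma\le1$, then

$$\mathbf{Prob}(Z\ge\mathbf EZ+\gamma\mu)\le e^{-\gamma^2\mu/3},\qquad\mathbf{Prob}(Z\le\mathbf EZ-\gamma\mu)\le e^{-\gamma^2\mu/3}.\tag{3}$$

### 2.1. Linear knapsack sets

Fix $0<\eta\le1/2$ and $0<\gamma\le1/100$ with $1/\gamma$ an integer. Let $\ell:=\lceil4\log_2(1/(\gamma\eta))\rceil\ge31$, and let $j_0$ be the least integer with $(1-\gamma)^{-j_0}\ge4\ell/\gamma^2$. Put $J:=j_0+\ell/\gamma$. For $j=0,\dots,J$ define

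$$u_j:=(1-\gamma)^{j-j_0},\qquad k_j:=\frac1\gamma\left(2u_j+\frac{4\ell}{1+\gamma(j-j_0)^+}\right)+\frac3{\gamma^2}\left\lceil\log_2\frac{J+2}\gamma\right\rceil,\qquad w_j:=\frac{u_j}{k_j}.$$

The $u_j$ are levels for the expected number of coefficients above a threshold. At level $j$, the contribution of a single item will be capped at $w_j$.

**Lemma 1.** *The following statements hold.*

1. *$u_J\le e^{-\ell}$, $J\le2\ell/\gamma$, and $(J+3)e^{-\ell}\le\gamma\eta$.*
2. *$\gamma/2\ge w_0\ge w_1\ge\dots\ge w_J$.*
3. *A Poisson variable with mean $u_j$ exceeds $\gamma k_j$ with probability at most $e^{-\ell}$.*
4. *$\sum_jk_j=O(\gamma^{-4}\ell\ln\ell)$.*

**Proof.** 1. The first bound is immediate. Since $1/\gamma\le2^{\ell/4}$ and $5\ell\le2^{\ell/2}$, we have $u_0\le5\ell/\gamma^2\le2^\ell$. Hence $j_0\le\gamma^{-1}\ln u_0\le\ell/\gamma$. It follows that $J+3\le3\ell/\gamma\le2^{3\ell/4}$, so $(J+3)e^{-\ell}\le2^{-\ell/4}\le\gamma\eta$.

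2\. We have $k_0\ge2u_0/\gamma$, and $k_{j+1}\ge(1-\gamma)k_j$ holds term by term.

3\. Let $z=2+1/u_j$. By Markov's inequality applied to the generating function, the probability is at most $e^{u_j+1}z^{-\gamma k_j}$. Now

$$\ln z\ge\max\{\ln2,\ \gamma(j-j_0)^+\}\ge(1+\gamma(j-j_0)^+)/3.$$

Therefore $\gamma k_j\ln z\ge2u_j\ln2+4\ell/3\ge u_j+1+\ell$.

4\. Summed over $j$, the three terms of $k_j$ give $O(\gamma^{-4}\ell)$, $O(\gamma^{-2}\ell\ln(\ell/\gamma))$ and $O(\gamma^{-3}\ell\ln(\ell/\gamma))$. □

Let $q_i(t):=\mathbf{Prob}(\tilde a_i>t)$, and let $\langle v\rangle$ denote $v$ rounded up to a multiple of $1/n$. For $t\ge0$ define

$$c^j_i(t):=\big\langle\min\{1,q_i(t)/w_j\}\big\rangle,\qquad g_i(t):=\big\langle\mathbf E\min\{1,\tilde a_i/t\}\big\rangle,$$

with $g_i(0):=0$. Write $c^j(t,S)$ and $g(t,S)$ for the sums over $i\in S$. Rounding increases each such sum by at most one. The vector $c^j(t)$ is a right-continuous nonincreasing step function of $t$. It vanishes for large $t$ and has at most $n^2$ jumps.

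**Definition 1.** For $S\subseteq N$ let

$$t_j:=\min\{t\ge0:c^j(t,S)\le k_j\},\qquad j=0,\dots,J,$$

and let $B:=\{i\in N:c^j_i(t_j)=1\text{ for some }j\}$. The *signature* of $S$ is $\pi=(t_0,\dots,t_J,H,M)$, where $H:=S\cap B$ and $M:=g(t_0,S)$. The *knapsack set* $K(\pi)$ consists of all $T\subseteq N$ with

$$T\cap B\subseteq H,\qquad g(t_0,T)\le(1-4\gamma)M,\qquad c^j(t_j,T)\le(1-4\gamma)k_j\quad(j=0,\dots,J).\tag{4}$$

Note that $\pi$ determines $B$ and that $K(\pi)$ is an independence system. Each $t_j$ is zero or a jump point of $c^j$. The set $H\subseteq B$ has at most $\sum_jk_j$ elements, and $M\in\{0,1/n,\dots,n\}$. We call any tuple with these three properties a *candidate*. By Lemma 1 there are $n^{O(\gamma^{-4}\ell\ln\ell)}$ candidates.

The set $S$ need not satisfy (4), but most of it does.

**Proposition 1.** *If $S$ has signature $\pi$ and $p\in\mathbb R^N_+$, then some $T\subseteq S$ in $K(\pi)$ has $p(T)\ge(1-7\gamma)p(S)$.*

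**Proof.** Suppose first that $t_0>0$. For $0\le t<t_0$ we have $c^0(t,S)>k_0$, so $\sum_{i\in S}q_i(t)\ge w_0(k_0-1)\ge(1-\gamma)u_0$. Averaging over $t\in[0,t_0)$ gives

$$M\ge\sum_{i\in S}\mathbf E\min\{1,\tilde a_i/t_0\}\ge(1-\gamma)u_0\ge3\ell/\gamma^2.\tag{5}$$

If $t_0=0$, the inequality for $g$ in (4) is trivial. In either case, by Lemma 1, each nontrivial inequality in (4) has the form $v(T)\le(1-4\gamma)\beta$, where

$$v\in[0,1]^N,\qquad v(S)\le\beta,\qquad\beta\ge3\gamma^{-2}\ln((J+2)/\gamma).$$

Let $R$ contain each item of $S$ independently with probability $1-6\gamma$. The condition $R\cap B\subseteq H$ always holds. Given $i\in R$, a violation of one of the inequalities requires

$$v(R\setminus i)>(1-4\gamma)\beta-1\ge(1-5\gamma)\beta.$$

By (3) this has probability at most $\gamma/(J+2)$. Put $T=R$ if $R\in K(\pi)$, and $T=\emptyset$ otherwise. Each $i\in S$ lies in $T$ with probability at least $(1-6\gamma)(1-\gamma)$, so $\mathbf Ep(T)\ge(1-7\gamma)p(S)$. □

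### 2.2. Comparing overflow probabilities

For $R\subseteq N$ let $\nu_R(t):=|\{i\in R:\tilde a_i>t\}|$. For any $\tau\ge0$,

$$\tilde a(R)=\sum_{i\in R}\min\{\tilde a_i,\tau\}+\int_\tau^\infty\nu_R(t)\,dt.\tag{6}$$

We control the first term by concentration and the second by a coupling. The next lemma is a discrete form of the classical time change that turns a counting process into a Poisson process. Let $h_i(t):=-\ln(1-q_i(t))\in[0,\infty]$, and let $\Pi(\theta)$ be the number of points in $(0,\theta]$ of a Poisson process of rate one.

**Lemma 2.** *For any $R\subseteq N$, the independent variables $\tilde a_i$, $i\in R$, can be generated from $\Pi$ so that, for all $t\ge0$, $\nu_R(t)=\Pi(\theta_R(t))$ for a random $\theta_R(t)$ with*

$$\sum_{i\in R:\ \tilde a_i\le t}h_i(t)\le\theta_R(t)\le\sum_{i\in R}h_i(t).\tag{7}$$

**Proof.** Let $v_1>\dots>v_r$ be the positive values in the supports, and let $v_{r+1}=0$. Place a pointer at the origin. In round $m=1,\dots,r$, consider in turn each $i\in R$ that has no value yet. Inspect the interval of length $h_i(v_{m+1})-h_i(v_m)$ to the right of the pointer.

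- If it contains a point of the process, set $\tilde a_i=v_m$ and move the pointer to the first such point.
- Otherwise, move the pointer to the end of the interval.

An infinite interval almost surely contains a point, so $h_i(v_m)$ is finite whenever $i$ is considered. Items with no value after round $r$ receive the value zero.

By the strong Markov property, given the past, an inspection finds no point with probability $\mathbf{Prob}(\tilde a_i\le v_{m+1}\mid\tilde a_i\le v_m)$. So the values are independent and have the correct distributions.

For $v_{m+1}\le t<v_m$ let $\theta_R(t)$ be the position of the pointer after round $m$, and for $t\ge v_1$ let it be zero. Each point reached by the pointer has given a value to exactly one item, so $\nu_R(t)=\Pi(\theta_R(t))$. Item $i$ has moved the pointer by at most $h_i(t)$, and by exactly $h_i(t)$ if it has no value yet. This proves (7). □

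**Proposition 2.** *If $S$ has signature $\pi$, then $\phi(T)\le\phi(S)+\eta$ for every $T\in K(\pi)$.*

**Proof.** Let $A=S\setminus T$ and $C=T\setminus S$. Apply Lemma 2 to $A$ and to $C$ with the *same* process $\Pi$, and generate the coefficients in $S\cap T$ independently of $\Pi$. The coefficients in $S$ then have the correct joint distribution, and so do those in $T$. It suffices to show that $\tilde a(T)\le\tilde a(S)$ with probability at least $1-\eta$. We compare the two terms of (6) with $\tau=t_0$.

*The integrals.* By Lemma 1, except with probability $(J+1)e^{-\ell}$,

$$\Pi(u_J)=0\quad\text{and}\quad\Pi(u_j)\le\gamma k_j\ \text{ for all }j<J.\tag{8}$$

We claim that (8) implies $\nu_C(t)\le\nu_A(t)$, and hence $\nu_T(t)\le\nu_S(t)$, for all $t\ge t_0$.

Fix such a $t$. Let $j$ be the largest index with $t_j\le t$, and put $y_i=\min\{q_i(t),w_j\}$. By (4),

$$y(T)\le w_j\,c^j(t_j,T)\le(1-4\gamma)u_j.\tag{9}$$

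Since $T\cap B\subseteq S$, no item of $C$ is in $B$. Thus every $i\in C$ has $q_i(t)=y_i<w_j\le\gamma/2$, which gives $h_i(t)\le y_i/(1-y_i)\le(1+\gamma)y_i$. By (7) and (9),

$$\theta_C(t)\le y(C)+\gamma u_j\le u_j.\tag{10}$$

If $j=J$, then $\nu_C(t)=0$ by (8), and the claim holds.

If $j<J$, then $t<t_{j+1}$, so $c^{j+1}(t,S)>k_{j+1}$. As $w_j\ge w_{j+1}$,

$$y(S)\ge w_{j+1}(k_{j+1}-1)\ge(1-\gamma)u_{j+1}\ge(1-2\gamma)u_j.$$

Together with (9), this gives $y(A)\ge y(C)+2\gamma u_j$. Suppose that $\nu_A(t)<\nu_C(t)$. By (8) and (10) we then have $\nu_A(t)\le\gamma k_j$. Since $h_i(t)\ge y_i$ and $y_i\le w_j$, inequality (7) yields

$$\theta_A(t)\ge y(A)-\gamma k_jw_j=y(A)-\gamma u_j\ge y(C)+\gamma u_j\ge\theta_C(t).$$

But $\Pi$ is nondecreasing, so $\nu_A(t)\ge\nu_C(t)$. This contradiction proves the claim.

*The truncated sums.* They vanish if $t_0=0$. Otherwise let $Z_R=\sum_{i\in R}\min\{1,\tilde a_i/t_0\}$ and $\mu=\mathbf EZ_S$. By (5) we have $\mu\ge3\ell/\gamma^2$, and by (4),

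$$\mathbf EZ_T\le(1-4\gamma)M\le(1-4\gamma)(\mu+1)\le(1-3\gamma)\mu.$$

By (3), except with probability $2e^{-\ell}$, we have $Z_T\le(1-2\gamma)\mu$ and $Z_S\ge(1-\gamma)\mu$.

The total failure probability is at most $(J+3)e^{-\ell}\le\eta$. □

### 2.3. Creating slack in the risk level

Proposition 2 proves feasibility only if $\phi(S)$ is somewhat smaller than $\epsilon$. Independence provides this slack once a suitable part of $S$ is removed. The next lemma does not need ($\mathcal A$.3).

**Lemma 3.** *If $S\in X(\epsilon)$ is partitioned into $G_1,\dots,G_m$, then for some $j$,*

$$\phi(S\setminus G_j)\le\epsilon-\epsilon(1-\epsilon)/m.$$

**Proof.** Let $Z$ and $Z_j$ be the indicators of the events that $S$ and $S\setminus G_j$ overflow. The variable $Z$ is a function of $m$ independent blocks of coefficients, and $Z_j$ does not depend on block $j$. In this situation the Efron–Stein inequality [10, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_j\mathbf E(Z-Z_j)^2$. By ($\mathcal A$.2) we have $Z-Z_j\in\{0,1\}$. Hence

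$$\phi(S)(1-\phi(S))\le\sum_{j=1}^m\big(\phi(S)-\phi(S\setminus G_j)\big).$$

Take the largest term on the right, and note that $x-x(1-x)/m$ is nondecreasing on $[0,1]$. □

**Example 1.** Let $\tilde a_1$ exceed $b$ with probability $\epsilon$ and be zero otherwise. Let the other coefficients be constants with sum at most $b$. Every set containing item 1 has overflow probability exactly $\epsilon$. So slack can be created only by removing item 1, however profitable it is. This is the source of the last term in (2).

## 3. Algorithms

### 3.1. Building the network

We would like to keep $K(\pi)$ whenever $\pi$ is the signature of a set with enough slack. We cannot search through all sets with a given signature, so we test a single representative. Working with pairs of signatures ensures that a good representative is found.

**Proposition 3.** *Let $\gamma,\eta,\ell$ be as in Section 2.1, and let $D'=\gamma^{-4}\ell\ln\ell$. Under ($\mathcal A$.1) and ($\mathcal A$.2) there is a set $Y_0\subseteq X(\epsilon)$, which is a union of $n^{O(D')}$ sets of the form (4), with the following property. If $\phi(S)\le\epsilon-5\eta$ and $p\in\mathbb R^N_+$, then some $T\subseteq S$ in $Y_0$ has $p(T)\ge(1-14\gamma)p(S)$.*

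*The set $Y_0$ has a network formulation of size $n^{O(D')}$. For an explicit instance it can be built in time $n^{O(D')}s^{O(1)}$.*

**Proof.** Replace each coefficient of infinite support by one that puts equal masses on finitely many of its quantiles, so that the distribution function changes by at most $\eta/n$ everywhere. Let $\phi'$ denote overflow probabilities after this change. Replacing one coefficient at a time shows that $|\phi(S)-\phi'(S)|\le\eta$ for all $S$. Signatures below refer to the new distributions.

*Estimating overflow.* For any $W\subseteq N$ we can compute a number $\hat\phi(W)\in[\phi'(W),\phi'(W)+\eta]$. Convolve the distributions in $W$ one at a time. After each step, round the distribution function down to a multiple of $1/\lceil n/\eta\rceil$. Each step adds a one-sided error of at most $\eta/n$. It leaves at most $\lceil n/\eta\rceil$ atoms, each a sum of at most $n$ input values. For explicit instances this takes time polynomial in $s$ and $1/\eta$.

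*Finding representatives.* A set $W$ has a given candidate as its signature if and only if

- $W\cap B=H$ and $g(t_0,W)=M$;
- $c^j(t_j,W)\le k_j$ for all $j$;
- the left limit of $c^j(\cdot,W)$ at $t_j$ exceeds $k_j$ whenever $t_j>0$.

So, for candidates $\pi$ and $\pi'$, the members of $K(\pi)$ with signature $\pi'$ are described by fixing some variables and restricting at most $3J+5$ linear forms. These forms have coefficients in $\{0,1/n,\dots,1\}$. Dynamic programming over their partial sums finds such a member, if there is one, in time $n^{O(J)}$.

*The construction.* For each ordered pair of candidates $(\pi,\pi')$, look for one set $W\in K(\pi)$ with signature $\pi'$. If one is found and $\hat\phi(W)\le\epsilon-2\eta$, *accept* $\pi'$. Let $Y_0$ be the union of $K(\pi')$ over all accepted $\pi'$.

If $\pi'$ is accepted through $W$ and $T\in K(\pi')$, then Proposition 2 gives

$$\phi(T)\le\phi'(T)+\eta\le\phi'(W)+2\eta\le\epsilon.$$

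Thus $Y_0\subseteq X(\epsilon)$.

Now let $\phi(S)\le\epsilon-5\eta$, and let $\pi$ be the signature of $S$. By Proposition 1 there is $S'\subseteq S$ in $K(\pi)$ with $p(S')\ge(1-7\gamma)p(S)$. Let $\pi'$ be the signature of $S'$. For the pair $(\pi,\pi')$ the algorithm finds some set $W$. Since $W\in K(\pi)$,

$$\hat\phi(W)\le\phi'(W)+\eta\le\phi'(S)+2\eta\le\epsilon-2\eta.$$

So $\pi'$ is accepted. Proposition 1 applied to $S'$ gives the required $T$.

Finally, each $K(\pi')$ has a network formulation with one layer per item, whose nodes record the partial sums of the $J+2$ linear forms in (4). A layer has at most $(n^2+1)^{J+2}$ nodes. Placing these networks in parallel gives a formulation of $Y_0$. □

**Proof of Theorem 1.** Let $\gamma=1/\lceil100/\delta\rceil$ and $\eta=\gamma\epsilon(1-\epsilon)/10$, so that $D'=O(D)$. Let $Y$ consist of $Y_0$, the empty set, and all feasible singletons. The bounds on size and time follow from Proposition 3.

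Let $S\in X(\epsilon)$ and $p\ge0$. We may assume $p(S)>0$. Put $\bar p=\max_{i\in S}p_i$, and partition $S$ as follows. Each item with profit above $\gamma p(S)$ forms its own group. The other items are collected greedily, and a group is closed as soon as its profit exceeds $\gamma p(S)$. There are at most $1/\gamma+1\le2/\gamma$ groups. Each is a singleton or has profit at most $2\gamma p(S)$.

By Lemma 3, some group $G$ has $\phi(S\setminus G)\le\epsilon-5\eta$. Proposition 3 gives $T\in Y$ with

$$p(T)\ge(1-14\gamma)p(S\setminus G)\ge(1-16\gamma)p(S)-\bar p.$$

This proves (2). The most profitable item of $S$ is itself a member of $Y$. The better of these two members has profit at least

$$(1-16\gamma)p(S)/2\ge p(S)/(2+\delta).$$

Since $Y$ is an independence system, $\operatorname{conv}(Y)$ is described by $x\ge0$ and the inequalities $px\le\max_{T\in Y}p(T)$ for $p\ge0$. Hence (1) follows. □

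### 3.2. Equal profits and several constraints

**Corollary 1.** *For fixed $\epsilon$ and explicit instances, the problem $\max\{|S|:S\in X(\epsilon)\}$ has a polynomial time approximation scheme whose output lies in $X(\epsilon)$.*

**Proof.** Test all sets of at most $1/\delta$ items exactly, in time $s^{O(1/\delta)}$. If the optimum is larger than $1/\delta$, then (2) gives a feasible set of at least $1-2\delta$ times the optimal size. □

The factor two does not grow with the number of constraints.

**Corollary 2.** *Fix $r$, risk levels $\epsilon_1,\dots,\epsilon_r\in(0,1)$, and $\delta\in(0,1]$. Let $X$ be the intersection of $r$ probabilistic knapsack sets with these risk levels, each satisfying ($\mathcal A$.1) and ($\mathcal A$.2). Then some $Y\subseteq X$ with a network formulation of polynomial size satisfies $\operatorname{conv}(X)\subseteq(2+\delta)\operatorname{conv}(Y)$. For explicit instances it can be built in polynomial time.*

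**Proof.** Let $\gamma=1/\lceil100r/\delta\rceil$ and $\eta=\gamma\min_j\epsilon_j(1-\epsilon_j)/10$. Let $Y$ consist of the intersection of the $r$ sets $Y_0$ from Proposition 3, together with all members of $X$ with at most $r$ items. The intersection is a union of polynomially many sets defined by $r(J+2)$ linear forms. It therefore has a network formulation of polynomial size as before.

Given $S\in X$ and $p\ge0$, partition $S$ as in the proof of Theorem 1. Remove one group for each constraint according to Lemma 3, and then apply Proposition 3 for each constraint in turn. The result is a set $T\in Y$ with $p(T)\ge(1-16r\gamma)p(S)-p(F)$, where $F$ is the union of the removed singleton groups. Since $F\in Y$, the claim follows as before. □

### 3.3. Log-concave coefficients

For log-concave coefficients no slack in the risk level is needed. Small items change the relevant quantile by almost exactly their mean.

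We use the following standard facts [11,12]. A sum of independent variables with log-concave densities has a log-concave density. The distribution function and the tail function of such a variable are log-concave. Its density is at most the reciprocal of its standard deviation. If the variable is nonnegative, its standard deviation is at most its mean.

Let $Q(U):=\min\{t:\mathbf{Prob}(U>t)\le\epsilon\}$ and $\kappa:=\min\{\epsilon,1-\epsilon\}$.

**Lemma 4.** *Let $U$ have a log-concave density and standard deviation $d$. Let $Z$ be independent of $U$, with mean zero and variance $v$. Then $|Q(U+Z)-Q(U)|\le10\kappa^{-5}v/d$.*

**Proof.** The case $v=0$ is trivial. By Chebyshev's inequality, both quantiles are within $\sqrt{(d^2+v)/\kappa}\le(d^2+v)/(d\kappa)$ of $\mathbf EU$. This suffices if $v\ge\kappa^4d^2/4$.

Let $0<v<\kappa^4d^2/4$. Put $q=Q(U)$, and let $f\in(0,1/d]$ be the density of $U$ at $q$. By log-concavity, for all real $x$,

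$$\mathbf{Prob}(U>q+x)\le\epsilon e^{-fx/\epsilon},\qquad\mathbf{Prob}(U\le q+x)\le(1-\epsilon)e^{fx/(1-\epsilon)}.$$

For $0<\alpha\le1$ and real $y$ we have $\min\{1,\alpha e^y\}\le\alpha+\alpha y+y^2$. Therefore

$$|\mathbf{Prob}(U>q+x)-\epsilon+fx|\le(fx/\kappa)^2.$$

Let $t=2fv/\kappa^2$, so that $t^2<v$. Substituting $x=\pm t-Z$ and taking expectations gives

$$|\mathbf{Prob}(U+Z>q\pm t)-\epsilon\pm ft|\le f^2(t^2+v)/\kappa^2<ft.$$

Hence $|Q(U+Z)-q|\le t\le2\kappa^{-2}v/d$. □

**Proof of Theorem 4.** Let $a_i$ and $d_i\le a_i$ be the mean and standard deviation of $\tilde a_i$. Put $\gamma=1/\lceil10/\delta\rceil$ and $k=\lceil(10\kappa^{-5}/\gamma)^2\rceil$.

Consider any $F\in X(\epsilon)$ with $|F|\le k+1/\gamma$. Let $d_F$ be the standard deviation of $\tilde a(F)$, and put

$$\beta_F:=b-Q(\tilde a(F))\ge0,\qquad N_F:=\{i\notin F:d_i\le d_F/\sqrt k\}.$$

For $R\subseteq N_F$, the variance of $\tilde a(R)$ is at most $a(R)d_F/\sqrt k$. By Lemma 4, or trivially if $d_F=0$,

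$$|Q(\tilde a(F\cup R))-Q(\tilde a(F))-a(R)|\le\gamma a(R).\tag{11}$$

Let $\bar a_i$ be $a_i$ rounded up to a multiple of $\gamma\beta_F/n$, with $\bar a=a$ if $\beta_F=0$. Define

$$K_F:=\{T\subseteq F\cup N_F:\bar a(T\setminus F)\le(1-\gamma)\beta_F\}.$$

By (11), $F\cup T$ is feasible for every $T\in K_F$, so $K_F\subseteq X(\epsilon)$. The set $K_F$ has a network formulation of size $O(n^2/\gamma)$. Let $Y$ be the union of all the $K_F$.

Given $S\in X(\epsilon)$ and $p\ge0$, we may assume $|S|>k+1/\gamma$, since otherwise $S\in Y$. Let $F$ consist of the $k$ items of $S$ with the largest variances and the $1/\gamma$ items with the largest profits. Then $R=S\setminus F$ is contained in $N_F$. By (11), $a(R)\le\beta_F/(1-\gamma)$, and so $\bar a(R)\le(1+3\gamma)\beta_F$.

Thus $(1-4\gamma)\chi_R$ is feasible for the continuous knapsack problem on $R$ with weights $\bar a$ and capacity $(1-\gamma)\beta_F$. This problem has an optimal solution with at most one fractional variable, and the profit of that item is at most $\gamma p(S)$. Dropping it and adding $F$ gives $T\in K_F$ with

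$$p(T)\ge(1-5\gamma)p(S)\ge p(S)/(1+\delta).$$

As $Y$ is an independence system, the theorem follows. □

## 4. Lower bounds

### 4.1. Hypergraphs as probabilistic knapsack sets

One item can use up almost all of the permitted risk. The other items then face a tiny risk level, at which rare coincidences among their values can encode any uniform hypergraph. Recall that a vertex set is *independent* if it contains no edge.

**Proposition 4.** *Let $(V,E)$ be an $r$-uniform hypergraph with $r\ge2$ and $E\neq\emptyset$, and let $0<\epsilon<1$. There is an instance with finitely supported coefficients on the items $V\cup\{0\}$ such that*

$$X(\epsilon)=\{I:I\subseteq V\}\ \cup\ \{I\cup\{0\}:I\subseteq V\text{ is independent}\}.$$

*For fixed $r$ and rational $\epsilon$, the instance is explicit and can be built in polynomial time.*

**Proof.** Number the edges $e=1,\dots,m$, and number the vertices of each edge $j=1,\dots,r$. Let $\beta=rm+1$, $U=(r+1)\beta^{r-1}$ and $W=rU$. Give the pair $(e,j)$ the weight

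$$\omega_{ej}=U+e\beta^{j-1}\quad(j<r),\qquad\omega_{er}=U-e\sum_{j<r}\beta^{j-1}.$$

The $r$ pairs of an edge have total weight $W$. We claim that no other set of pairs does. Each weight differs from $U$ by less than $\beta^{r-1}$, so a set of weight $W$ has exactly $r$ pairs. Let $\sigma_j<\beta$ be the sum of the indices $e$ over its pairs $(e,j)$. Then

$$\sum_{j<r}\sigma_j\beta^{j-1}=\sigma_r\sum_{j<r}\beta^{j-1}.$$

By uniqueness of expansions in base $\beta$, all the $\sigma_j$ are equal, and hence all are positive. So each position $j$ occurs exactly once, always with the same edge. This proves the claim.

Let $b=W-1$ and $z=\epsilon2^{-rm}$. Each vertex independently draws at most one of its own pairs, choosing $(e,j)$ with probability $z^{\omega_{ej}}$. Its coefficient is the weight of the pair drawn, or zero if there is none. All these probabilities sum to at most $rmz\le\epsilon$. So the distributions are well defined, and $\phi(V)\le\epsilon$.

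If $I\subseteq V$ contains an edge, then $\phi(I)\ge z^W$. If $I$ is independent, it overflows only when the pairs drawn in $I$ weigh at least $W+1$. A union bound over all sets of pairs gives

$$\phi(I)\le2^{rm}z^{W+1}=\epsilon z^W=:\zeta<z^W.$$

Finally, let $\tilde a_0$ equal $W$ with probability $\lambda=(\epsilon-\zeta)/(1-\zeta)$ and zero otherwise. Then $\phi(I\cup\{0\})=\lambda+(1-\lambda)\phi(I)$. This is at most $\epsilon$ if and only if $\phi(I)\le\zeta$. □

**Remark 1.** The construction also shows that Theorem 1 depends on independence. Take $r=2$ and omit item 0. With probability $\lambda$ set all coefficients to $W$ simultaneously, and otherwise draw them as above. The feasible sets are then exactly the stable sets of the graph. So for a mixture of just two product distributions, at any fixed rational risk level, approximation within $n^{1-\delta}$ is $\mathcal{NP}$-hard for every $\delta>0$ by [13].

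### 4.2. The factor two

**Proof of Theorem 2.** 1. We use a counting argument in the spirit of Rothvoß [14]. Let $|V|=n-1$, $q=\lceil2/\delta\rceil$ and $k=\lfloor(n-1)/q\rfloor$. Choose $k$ disjoint blocks of size $q$ in $V$, and consider the sets that consist of one element from each block. By Hoeffding's inequality, a fraction at most $e^{-\delta^2k/2}$ of them share $\delta k$ or more elements with a given one. A greedy choice therefore gives a family $\mathcal C$ of $2^{\Omega(n)}$ such sets whose pairwise intersections have fewer than $r:=\lceil\delta k\rceil$ elements. For large $n$ we have $r\ge2$.

For a proper subfamily $\mathcal F\subset\mathcal C$, apply Proposition 4 to the hypergraph whose edges are the $r$-subsets of the members of $\mathcal C\setminus\mathcal F$. Every $A\in\mathcal F$ is independent, so $\chi_{A\cup\{0\}}\in P(\epsilon)$. For $A\in\mathcal C\setminus\mathcal F$, the lifted inequality

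$$x(A)+(k-r+1)x_0\le k$$

is valid for $P(\epsilon)$. At $\chi_{A\cup\{0\}}$ its left side equals $2k-r+1>(2-\delta)k$. Consequently, if $P(\epsilon)\subseteq R\subseteq(2-\delta)P(\epsilon)$, then for $A\in\mathcal C$ we have $\chi_{A\cup\{0\}}\in R$ exactly when $A\in\mathcal F$. Different subfamilies therefore require different sets $R\cap\{0,1\}^n$.

We now count these sets for polyhedra $R$ that have an extended formulation with at most $m$ inequalities. After adding slack variables and eliminating free variables,

$$R=\{x:\ Gx+G'y=f\ \text{ for some }y\in\mathbb R^m_+\},$$

with $n+m$ equations. For a fixed $x$, consider the basic solutions of $G'y=f-Gx$. By Cramer's rule, membership in $R$ is determined by the signs of the minors of the matrix $[\,G'\mid f-Gx\,]$. Over all $x\in\{0,1\}^n$, these minors are $2^{O(n+m)}$ polynomials of degree at most $m+1$ in the $O((n+m)^2)$ entries of $G$, $G'$ and $f$.

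Any $t$ real polynomials of degree at most $d$ in $v$ variables, where $t\ge v\ge2$, have at most $(50dt/v)^v$ sign patterns [15, Theorem 6.2.1]. So there are at most $2^{O((n+m)^3)}$ possible sets $R\cap\{0,1\}^n$. There are $2^{|\mathcal C|}-1$ subfamilies, and hence one of them requires $m\ge2^{\Omega(n)}$.

2\. Dinur, Guruswami, Khot and Regev [16, Section 4] prove the following. For every $\gamma>0$ there is $r$ such that, given an $r$-uniform hypergraph with vertex weights summing to one, it is $\mathcal{NP}$-hard to distinguish between two cases:

- some independent set has weight at least $1-\gamma$;
- every independent set has weight at most $\gamma$.

Apply Proposition 4, use the vertex weights as profits, and let $p_0=1$. The optimum is at least $2-\gamma$ in the first case and at most $1+\gamma$ in the second. For small $\gamma$ the ratio exceeds $2-\delta$. □

### 4.3. The dependence on the risk level

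A *2-CSP* has $k$ variables with values in $\{1,\dots,q\}$ and a list of constraints, each on two distinct variables. Bafna, Karthik and Minzer [17] prove the following under ETH. For every $\alpha>0$ there is $C_0$ such that no algorithm running in time $q^{k/\log^{C_0}k}$ for large $k$ distinguishes satisfiable 2-CSPs with $O(k)$ constraints from those in which at most an $\alpha$ fraction of the constraints can be satisfied.

**Proof of Theorem 3.** Take $\alpha=1/(2\rho)$ and such a 2-CSP, with $q\ge2$ and $m=O(k)$ constraints. As in the reduction of Feige et al. [18], create one item for each constraint and each pair of values satisfying it. Call a set of items *consistent* if no two of them give different values to the same variable. The largest size of a consistent set equals the largest number of constraints that can be satisfied together.

Let $b=12k$ and $z=1/(4(4m)^3)$. If an item gives variable $j$ the value $v$, its coefficient has the two atoms

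$$4k+j+\frac v{2q}\ \text{ with probability }z^{4k+j},\qquad8k-j-\frac v{2q}\ \text{ with probability }z^{8k-j}.$$

This gives four atoms per item, and the remaining probability is placed at zero. Call the exponent of $z$ the *level* of an atom. We make four observations about nonzero atoms.

- A single atom does not overflow.
- Two atoms of total level at most $b-1$ do not overflow.
- Two atoms of total level $b$ are a first and a second atom for the same variable, with values $v$ and $v'$. They overflow exactly when $v>v'$.
- Any three atoms have total level at least $b+1$.

By the third observation, an inconsistent set has overflow probability at least $z^b$. A consistent set has at most $4m$ atoms. It overflows only if some two or three atoms of total level at least $b+1$ occur together. This has probability at most $2(4m)^3z^{b+1}=z^b/2$. So for $\epsilon=z^b/2$, the feasible sets are exactly the consistent ones, and a $\rho$-approximation distinguishes the two cases.

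Here $k\le L_0=O(k\log k)$ and $s\le(kq)^{O(1)}\le q^{O(\log k)}$. With $C=C_0+3$, the algorithm in the theorem would run in time $q^{O(k/\log^{C_0+1}k)}$, which contradicts [17]. □
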